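# THE OPTIMAL RATE OF DETERMINISTIC METHODS BUILT ON THE LINEARIZATION STEP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Continuous linearization methods of all orders use a convex program through one mapping: a gradient step followed by projection on the constraints linearized at the same point. We determine, up to absolute constants, the best worst-case accuracy of deterministic methods that use $N$ values of this mapping, of the objective and of the largest constraint violation. The problems have $L$-Lipschitz gradients, a Slater point, a solution within distance $R$, and multipliers with sum at most $\Lambda$, where $\Lambda\ge1$. The dimension and the number of constraints are unrestricted. If the steps are bounded by $\alpha_1\in[1/L_0,\infty]$, where $L_0=L(1+2\Lambda)$, the optimal error in an exact penalty function is of order
$$\frac{L_0R^2}{N\,(1+\ln\min\{\alpha_1L_0,N\})}.$$
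So no such method attains the rate $N^{-2}$ available with exact projections, and long steps gain exactly a logarithm. Matching bounds are also proved for ill-conditioned problems with a strongly convex Lagrangian.

**Keywords:** Linearization method, convex programming, optimal rate of convergence, lower complexity bound.

## 1. INTRODUCTION

We study the convex program
$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\}. \tag{1}$$
Here $U_0\subseteq\mathbf E^n$ is closed and convex, and $J,g_i$ are convex on $\mathbf E^n$ with $L$-Lipschitz gradients. The optimal value is $J_*$. Write $f[u](z)=f(u)+\langle f'(u),z-u\rangle$ for the linearization of $f$ at $u$, and put
$$U(u)=\{z\in U_0:\ g_i[u](z)\le0,\ i=1,\dots,m\},\qquad T(u,\alpha)=P_{U(u)}\big(u-\alpha J'(u)\big). \tag{2}$$
The mapping $T$ is the step of Pshenichnyj's method [16]. It also drives the continuous linearization methods
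$$\beta_p(t)u^{(p)}+\dots+\beta_2(t)u''+u'+u=T(u,\alpha(t)). \tag{3}$$
Antipin [2] studied $p=2$. Nedić, Jaćimović and Antipin [13] proved convergence for $p=4$, carrying over a result of Nedić [12] on exact projections. For recent relatives of (3), see [1, 8].

The reasons given in [13] for raising the order are faster convergence and a wide choice of integration schemes. That paper also concludes that linearization retains the convergence properties of projection. Its theorem contains no rate, so the underlying question remains: how fast can a method built on $T$ be, when the order, the coefficients and the integration scheme are all free?

With $P_U$ in place of $P_{U(u)}$, extrapolation between steps gives the error $O(N^{-2})$ after $N$ steps [3, 15]. Even a suitable schedule of step lengths improves the exponent of the basic rate $N^{-1}$ [4]. Accelerated methods with linearized constraints have been found by Zhang and Lan [17] and by Muehlebach and Jordan [11], but their subproblems involve a second point and differ from (2). The negative results of [6, 10] concern particular families of unconstrained methods. We know of no earlier result deciding whether $T$ itself can be accelerated.

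We answer this question for all deterministic methods that use values of $T$, of $J$ and of the largest constraint violation. The worst case is taken over all $n$ and $m$, with bounds on the initial distance and on the sum of the multipliers. For steps of the size used in [13], the optimal rate is $N^{-1}$, and Euler's scheme for $p=1$ attains it after averaging. For unrestricted steps it is $(N\ln N)^{-1}$, and a new method attains it. The precise statement is Theorem 3.

## 2. THE METHOD

Fix $L,R>0$ and $\Lambda\ge1$, and put $L_0=L(1+2\Lambda)$. Let $\mathcal P$ be the class of problems (1), with arbitrary $n,m$ and a given point $u_0\in U_0$, that satisfy the Slater condition and have a saddle point $(u_*,\lambda^*)$ of the Lagrange function with
$$\|u_0-u_*\|\le R,\qquad \sum_i\lambda_i^*\le\Lambda .$$
Let $\mathcal P_\mu$ be the subclass in which $\mathcal L=J+\sum_i\lambda_i^*g_i$ is strongly convex with modulus $\mu$.

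We measure the error by $F(u)-J_*$, where
$$F=J+2\Lambda g,\qquad g=\max\{0,g_1,\dots,g_m\}.$$
On $U_0$ we have $J_*\le\mathcal L\le J+\Lambda g$. Hence the error lies between $\max\{|J-J_*|,\Lambda g\}$ and three times this quantity. In $\mathcal P_\mu$ we also have
$$F(u)-J_*\ge\mathcal L(u)-J_*\ge\tfrac\mu2\|u-u_*\|^2,\qquad u\in U_0. \tag{4}$$

Fix a step bound $\alpha_1\in[1/L_0,\infty]$. In one *call*, a method names a point $u\in\mathbf E^n$ and a finite $\alpha\in[0,\alpha_1]$, and receives
$$T(u,\alpha),\qquad J(u),\qquad g(u). \tag{5}$$
A *linearization method* is any deterministic rule that chooses its calls and its output $\hat u\in U_0$ from the earlier answers, from $n,m,U_0,u_0$, and from the constants of the class. Its memory and arithmetic are unrestricted.

This definition covers every deterministic scheme that integrates (3) by evaluating its right-hand side, for any order and coefficients. It also covers extrapolation, Anderson mixing, restarts and line searches on $F$. Throughout,
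$$B=\alpha_1L_0,\qquad h(x)=1+\ln x,\qquad \eta(x)=h(\min\{B,x\}).$$

We now describe a method with a budget of $N$ calls. It combines averaging as in the conditional gradient method [5], target levels as in [9], and occasional long steps, whose value for gradient descent was shown in [7]. Put
$$K=\big\lfloor\sqrt{\min\{B,N\}}\big\rfloor,\qquad \omega_k=\frac{h(k)}k,\qquad \Omega_k=\sum_{j=1}^k\omega_j,\qquad\theta_k=\frac{\omega_k}{\Omega_k}.$$
A *run* from $x_0\in U_0$, with level $l$ and threshold $\gamma>0$, computes for $k=1,\dots,K$
$$z_k=T\Big(x_{k-1},\frac1{\theta_kL_0}\Big),\qquad x_k=x_{k-1}+\theta_k(z_k-x_{k-1}), \tag{6}$$
$$s_k=\frac{F(x_k)-(1-\theta_k)F(x_{k-1})}{\theta_k}-l,\qquad D_k=\sum_{j<k}s_j+\frac{s_k}{\theta_k}. \tag{7}$$
The run is *interrupted* at the first $k$ for which $D_k>\gamma k$. Each step needs at most two calls. The steps are admissible: $1/j\le\omega_j\le1$ gives $1/\theta_k\le k^2\le B$.

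The method sets $\hat u=T(u_0,1/L_0)$, evaluates $F(\hat u)$, and performs stages $i=0,1,\dots$ as follows.

1) Put $\delta_i=\frac12(\frac34)^iL_0R^2$, $\ l=F(\hat u)-\delta_i/2$ and $\gamma=h(K)\delta_i/36$.

2) Start a run from $u_0$. Whenever a run is interrupted at step $k$, start the next run from its point $z_k$.

3) If a run finishes without interruption, replace $\hat u$ by its point $x_K$ and end the stage. If first the total length of the interrupted runs of this stage reaches $L_0R^2/(2\gamma)$, end the stage and keep $\hat u$.

When the budget is spent, the current $\hat u$ is returned.

## 3. THE RATE OF CONVERGENCE

**Theorem 1.** Suppose that problem (1) belongs to $\mathcal P$, that $B\ge1$, and that $N\ge1$. Then the method of Section 2 returns a point with
$$F(\hat u)-J_*\le\frac{C\,L_0R^2}{N\eta(N)}, \tag{8}$$
where $C\ge1$ is an absolute constant.

**Proof.** We begin with a single step. Put $V(u)=\frac{L_0}2\|u-u_*\|^2$. Let $u\in U_0$, $\theta\in(0,1]$, $z=T(u,1/(\theta L_0))$ and $x=u+\theta(z-u)$. The Lipschitz condition and the inequalities $g_i[u](z)\le0$ give
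$$F(x)\le(1-\theta)F(u)+\theta\Big\{J[u](z)+\frac{\theta L_0}2\|z-u\|^2\Big\}.$$
The point $z$ minimizes the strongly convex expression in braces over $U(u)$. Moreover, $u_*\in U(u)$ and $J[u](u_*)\le J_*$. So this expression is at most $J_*+\theta(V(u)-V(z))$. Using also the convexity of $V$, we get
$$\frac{F(x)-(1-\theta)F(u)}\theta-J_*\le\theta\big(V(u)-V(z)\big)\le V(u)-V(x). \tag{9}$$
Summing along a run yields
$$D_k\le V(x_0)-V(z_k)\qquad\text{if } l\ge J_*. \tag{10}$$

Next we show that a run without interruption satisfies
$$F(x_K)\le l+9\gamma/h(K). \tag{11}$$
The function $h(t)/t$ decreases for $t\ge1$, so $\Omega_k\ge\int_1^kh(t)t^{-1}dt=(h(k)^2-1)/2$. Since also $\Omega_k\ge1$, we have $\Omega_k\ge h(k)^2/3$.

Put $S_k=s_1+\dots+s_k$ and $S_0=\Omega_0=0$. By (7), $\Omega_kS_k=\Omega_{k-1}S_{k-1}+\omega_kD_k$. As $D_j\le\gamma j$ for all $j\le K$,
$$S_k\le\frac\gamma{\Omega_k}\sum_{j\le k}h(j)\le\frac{3\gamma k}{h(k)}\le3\gamma\sum_{j\le k}\frac1{h(j)}.$$
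The weights $\omega_k$ are positive and decreasing. Therefore (7) and summation by parts give
$$\Omega_K\big(F(x_K)-l\big)=\sum_{k\le K}\omega_ks_k\le3\gamma\sum_{k\le K}\frac{\omega_k}{h(k)}\le3\gamma h(K),$$
and (11) follows.

We claim that $F(\hat u)-J_*\le\delta_i$ at the start of stage $i$. For $i=0$ this is (9) with $\theta=1$. If stage $i$ ends with an uninterrupted run, then by (11) it lowers $F(\hat u)$ by at least $\delta_i/4$. Otherwise, the last values $D_k$ of its runs add up to more than $L_0R^2/2\ge V(u_0)$. By (10) this forces $l<J_*$, so that $F(\hat u)-J_*<\delta_i/2$. In both cases the claim holds for $i+1$.

Stage $i$ has at most $36(\frac43)^i/h(K)+K$ steps. If the budget runs out before stage $I$ is completed, with all earlier stages complete, the error is at most $\delta_I$ and
$$N\le2+\frac{288}{h(K)}\Big(\frac43\Big)^I+2(I+1)K.$$
If the middle term is at least $N/2$, then $\delta_I\le288L_0R^2/(Nh(K))$. This gives (8), because $h(K)\ge\eta(N)/4$. If not, then $K\le\sqrt N$ implies $I>\sqrt N/4-2$. Thus $\delta_I$ is at most an absolute constant times $L_0R^2/N^2$, and (8) follows from $\eta(N)\le N$. ∎

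For comparison, Euler's scheme for (3) with $p=1$ and unit time step is $u_{k+1}=T(u_k,1/L_0)$. By (9) and the convexity of $F$, the mean of $u_1,\dots,u_N$ has error at most $L_0R^2/(2N)$.

## 4. THE LOWER BOUND

We shall add constraints that are inactive at the solution but determine every value of $T$ that the method sees. Convexity restricts the answers that can be arranged in this way. For every convex differentiable $f$,
$$f[u](z)\le f[v](z)\qquad\text{if } u=z+\rho(v-z),\ \rho\ge1. \tag{12}$$
Indeed, the affine function $f[v]-f[u]$ is nonnegative at $v$ and nonpositive at $u$, and $v$ lies between $u$ and $z$. Thus a point $z\in U(v)$ remains in $U(u)$ along a whole ray. The next lemma shows that this is the only obstacle when each answer contains a new direction.

**Lemma.** Let $u_k,z_k,\xi_k$ $(1\le k\le M)$, $u_*$ and $w$ be vectors in $\mathbf E^n$, and put $Y_k=\{z_k+\rho(u_k-z_k):\rho\ge1\}$. Suppose that

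1) $\xi_k$ is orthogonal to $u_1,\dots,u_k,z_1,\dots,z_{k-1}$, and $\langle\xi_k,z_k\rangle>0$;

2) $w$ is orthogonal to all $u_k,z_k$, and $\langle w,u_*\rangle>0$;

3) $u_k\notin Y_j$ for $j<k$.

Then for every $k$, every $b\in Y_k$ and every affine function $\ell$ with $\ell(u_*)<0$, there is a convex function $\psi$ with Lipschitz gradient such that
$$\psi=\ell\ \text{ near } u_k\text{ and } b,\qquad\psi(u_*)<0,\qquad\psi[u_j](z_j)<0\quad(j\ne k). \tag{13}$$

**Proof.** Call a vector $v$ a *tilt for $i$ over a set $X$* if
$$\langle v,z_i-u_i\rangle<0,\qquad\langle v,x-u_i\rangle\le0\quad(x\in X).$$
We first prove by induction on $k$ that $1,\dots,k$ can be listed, beginning with $k$, so that each $i\ne k$ has a tilt over the points $u_j$ listed before it.

If $u_k$ is orthogonal to $\xi_1,\dots,\xi_{k-1}$, take the list $k,1,\dots,k-1$ with the tilts $-\xi_i$. Otherwise let $j<k$ be the largest index with $\langle\xi_j,u_k\rangle\ne0$. Take $k$, then the list already constructed for $j$, then $j+1,\dots,k-1$. The tilts are as follows.

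- For $j$, take minus the sum of the unit vectors along $z_j-u_j$ and $u_k-u_j$. These are not opposite, by 3).
- For $i<j$, add to the old tilt a multiple of $\xi_j$ that gives the required inequality at $u_k$. By 1), the old inequalities are unchanged.
- For $j<i<k$, take $-\xi_i$.

This completes the induction. Now append $k+1,\dots,M$ with the tilts $-\xi_i$, which are also tilts over $\{b\}$. If $b\ne u_k$, then $\langle\xi_k,b\rangle<0$, and adding multiples of $\xi_k$ makes the tilts for $i<k$ valid over $\{b\}$ too. Finally, adding multiples of $w$ makes all tilts valid over $\{u_*\}$. These additions preserve the earlier inequalities. Denote the resulting tilts by $v_i$.

Put $\ell_k=\ell$ and go through the list. For the next index $i$, choose a predecessor $i'$ with the largest value $\ell_{i'}(u_i)$, and set
$$\ell_i(x)=\ell_{i'}(x)+c_i\langle v_i,x-u_i\rangle,$$
with $c_i>0$ so large that $\ell_i(z_i)<0$. This does not raise the maximum of the functions already defined at $u_i$, at the preceding points, at $b$ or at $u_*$. At the end, therefore,
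$$\ell_i(u_j)\le\ell_j(u_j),\qquad\ell_i(b)\le\ell(b),\qquad\ell_i(u_*)<0\qquad\text{for all } i,j. \tag{14}$$

To break the ties in (14), use the nonnegative convex function
$$\chi(x)=\|x-u_k\|+\|x-b\|-\|u_k-b\|.$$
It vanishes exactly on $[u_k,b]$, and its other level surfaces are ellipsoids. If $\chi^2$ is affine on a nondegenerate segment, then the convex function $\chi$ is constant there, so the segment lies in $[u_k,b]$. By 1) and 3), no $u_i$ with $i\ne k$ belongs to $[u_k,b]$. Hence a supporting affine function $m_i$ of $\chi^2$ at such a point $u_i$ is strictly below $\chi^2$ at every other point.

Put $m_k=0$ and $\tilde\ell_i=\ell_i+\varepsilon m_i$. For small $\varepsilon>0$ we still have $\tilde\ell_i(u_*)<0$ for all $i$, and $\tilde\ell_i(z_i)<0$ for $i\ne k$. Among these functions, $\tilde\ell_j$ is now strictly the largest at $u_j$, and $\tilde\ell_k=\ell$ is strictly the largest at $b$.

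Convolve $\max_i\tilde\ell_i$ with a smooth even probability density of sufficiently small support. The result is convex, has a bounded Hessian, and satisfies (13). ∎

**Theorem 2.** Suppose that $\Lambda\ge1$, $B\in[1,\infty]$, and that $N\ge0$, $Q\ge1$ are integers. Put
$$\mu=\frac{L_0}{24000\,Q\,\eta(Q)}.$$
Then for every linearization method with $N$ calls there is a problem in $\mathcal P_\mu$ on which
$$\|\hat u-u_*\|^2\ge e^{-N/Q}R^2. \tag{15}$$
The problem has $U_0=\mathbf E^n$, $n=3N+3$, $m=N+2$, and a linear objective that may be disclosed to the method in advance.

**Proof.** We use the resisting oracle technique of [14], with geometrically decreasing coordinates of the solution as in [15]. Put
$$A_0=72Q,\qquad A=\min\{\lceil B\rceil+64,\ A_0\},\qquad H=h(A),\qquad q^2=\frac Q{Q+1},\quad q>0.$$
Since $A\le72\min\{B,Q\}$, we have $H\le6\eta(Q)$.

Replace each function $f$ of a problem by $af(bu)$, where $a,b>0$. This multiplies $L$ and $\mu$ by $ab^2$, divides $R$ by $b$, and turns $T(u,\alpha)$ into $b^{-1}T(bu,ab^2\alpha)$. So, keeping $\Lambda$ and $B$, we may assume that
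$$u_0=0,\qquad R^2=Q,\qquad L=2600H^2.$$

*Step 1. The objective and two constraints.* Fix a unit vector $e_0$, and write $\tau(u)=\langle e_0,u\rangle$ and $\bar u=u-\tau(u)e_0$. In Step 2 we extend $e_0$ to an orthonormal system $e_0,\dots,e_N,\xi_1,\dots,\xi_N,w$. In terms of this system, put
$$p_k=\sum_{j=1}^kq^je_j,\qquad u_*=p_N+\sqrt Q\,q^Nw.$$
Then $\|u_*-p_k\|^2=Qq^{2k}$ for $0\le k\le N$. In particular, $\|u_*\|=R$.

Let $\varphi(v,t)$ be twice the squared distance from $(v,t)$ to the cone $\{\|v\|\le t\}$. This function is convex and positively homogeneous of degree two, and its gradient is $4$-Lipschitz. The projection of $(v,0)$ on the cone is $(v/2,\|v\|/2)$, so
$$\varphi(v,0)=\|v\|^2,\qquad\partial_t\varphi(v,0)=-2\|v\|. \tag{16}$$
Put $a_j(u)=\langle e_j,u_*-u\rangle$ for $1\le j\le N$, and $a_j=0$ for $j\le0$. For an integer $r\ge1$ define
$$v_j(u)=\Big(\frac{a_j(u)-q^sa_{j-s}(u)}s\Big)_{s=1}^r,$$
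$$f_r(u)=\frac{h(r)}Q\|\bar u-u_*\|^2+\sum_{j=1}^N\varphi\big(v_j(u),\,25h(r)\langle\xi_j,u\rangle\big).$$
The function $f_r$ is convex, nonnegative, independent of $\tau$, and positively homogeneous of degree two in $u-u_*$. We have $\sum_j\|v_j\|^2\le4\sum_ss^{-2}\sum_ja_j^2\le7\sum_ja_j^2$. Hence $f_r'$ is Lipschitz with constant
$$4\cdot25^2h(r)^2+2h(r)\le2600h(r)^2.$$

At $u=p_k$, the $s$-th entry of $v_j$ equals $q^j/s$ if $j-s\le k<j$, and vanishes otherwise. For each $s$ there are at most $s$ such indices $j$. Therefore
$$f_r(p_k)\le q^{2k}\Big(h(r)+\sum_{s\le r}\frac1s\Big)\le2h(r)q^{2k}. \tag{17}$$
This harmonic sum is the source of the logarithm.

Define
$$J=6H\Lambda\tau,\qquad g_1=f_A+3H(\tau^2-2\tau),\qquad g_2=\frac{H^2}{h(A_0)^2}\Big(f_{A_0}-\frac{q^{2N}}2\Big). \tag{18}$$
All three functions have $L$-Lipschitz gradients. Also $g_1(u_*)=0$ and $g_2(u_*)<0$. At every point orthogonal to $w$ we have $f_{A_0}\ge q^{2N}$, and so $g_2>0$.

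*Step 2. The answers.* Suppose that $u_j,z_j,e_j,\xi_j$ have been defined for $1\le j<k$, and that the method makes a call at $u$. If $u$ lies on one of the rays $Y_j$ of the Lemma, we give the corresponding $z_j$ as the value of $T$.

Otherwise put $u_k=u$. Choose orthonormal $e_k,\xi_k$, orthogonal to all earlier vectors of the system and to $u_1,\dots,u_k$. Put $\sigma_k=\|\bar u_k-p_k\|\ge q^k$, and answer
$$z_k=p_k+\tfrac14(\bar u_k-p_k)+\tfrac14\sigma_k\xi_k+t_ke_0. \tag{19}$$
Here $t_k=q^{2k}$ if all three conditions
$$A<A_0,\qquad4\sigma_k^2>Aq^{2k},\qquad|\tau(u_k)|<1 \tag{20}$$
hold, and $t_k=0$ otherwise.

At every call we also report $J(u)$ and $\max\{g_1(u),g_2(u)\}$. These numbers are already determined, because all vectors chosen later will be orthogonal to $u$.

After the method returns $\hat u$, complete the system by vectors orthogonal to all call points and to $\hat u$. The dimension $3N+3$ suffices. Conditions 1)–3) of the Lemma then hold.

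*Step 3. The answers satisfy the linearizations of $g_1$ and $g_2$.* Fix $k$ and $r$. We claim that
$$f_r[u_k](z_k)\le\tfrac94h(r)q^{2k}, \tag{21}$$
$$f_r[u_k](z_k)<0\qquad\text{if }\ 4\sigma_k^2\le rq^{2k}\ \text{ or }\ r=A_0. \tag{22}$$

Write $X=f_r(u_k)$, $Z=f_r(p_k)$ and $G=f_r'(u_k)$. Homogeneity gives $\langle G,u_k-u_*\rangle=2X$. Convexity at the point $u_*+c(p_k-u_*)$ gives
$$c^2Z\ge-X+c\langle G,p_k-u_*\rangle\qquad\text{for all } c>0,$$
so $\langle G,p_k-u_*\rangle\le2\sqrt{XZ}$. Since $\xi_k$ is orthogonal to $u_k$ and $u_*$, (16) gives $\langle G,\xi_k\rangle=-50h(r)\|v_k(u_k)\|$. Substituting (19), we obtain
$$f_r[u_k](z_k)\le-\tfrac12X+\tfrac32\sqrt{XZ}-\tfrac{25}2h(r)\,\sigma_k\|v_k(u_k)\|. \tag{23}$$
The first two terms add up to at most $\frac98Z$. With (17), this proves (21).

Suppose that $4\sigma_k^2\le rq^{2k}$, and put $\nu=\lceil4\sigma_k^2q^{-2k}\rceil$. Then $\nu\le r$ and $\nu\le5\sigma_k^2q^{-2k}$. We have $a_k(u_k)=q^k$ and $\sum_{j<k}a_j(u_k)^2\le\sigma_k^2$. The triangle inequality, applied to the first $\nu$ entries of $v_k$, gives
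$$\|v_k(u_k)\|\ge\frac{q^k\sqrt\nu-\sigma_k}\nu\ge\frac{\sigma_k}\nu\ge\frac{q^{2k}}{5\sigma_k}.$$
So the right-hand side of (23) is at most $(\frac94-\frac52)h(r)q^{2k}<0$.

If instead $r=A_0$ and $4\sigma_k^2>rq^{2k}$, then
$$X\ge h(r)\sigma_k^2/Q>18h(r)q^{2k}\ge9Z,$$
and the first two terms of (23) already have a negative sum. This proves (22).

By (22), $g_2[u_k](z_k)<0$. For the first constraint,
$$g_1[u_k](z_k)=f_A[u_k](z_k)+3H\big\{t_k^2-2t_k-(t_k-\tau(u_k))^2\big\}.$$
If one of the first two conditions in (20) fails, then $t_k=0$ and (22) makes this negative. If both hold, the expression in braces is at most $-q^{2k}$, whether or not the third holds. Then (21) applies. In all cases $g_1[u_k](z_k)<0$.

*Step 4. One further constraint for each call.* Let a call $(u,\alpha)$ have been answered by $z_k$, so that $u=z_k+\rho(u_k-z_k)$ with $\rho\ge1$. Put
$$\ell(x)=\langle u-\alpha J'(u)-z_k,\ x-z_k\rangle.$$
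The vector $u_*-p_k$ is orthogonal to $u_k$ and $z_k$. Hence (19) gives
$$-\ell(u_*)=\rho\Big\{\frac{\sigma_k^2}8+\big(\tau(u_k)-t_k\big)t_k\Big\}-6H\Lambda\alpha t_k .$$
This is positive if $t_k=0$. If $t_k>0$, then (20) shows that $A\ge B+64$ and that the expression in braces exceeds $(A/32-2)t_k\ge Bt_k/32$. On the other hand, $L_0\ge5200\Lambda H^2$ gives $6H\Lambda\alpha\le6H\Lambda B/L_0<B/32$. Thus $\ell(u_*)<0$ in both cases.

Apply the Lemma with $b=u$. Multiply the resulting $\psi$ by a positive number so small that its gradient is $L$-Lipschitz and its values at all call points are below the positive values of $g_2$. Doing this for each call defines $g_3,\dots,g_{N+2}$. The reported constraint violations are then the true values of $g$.

We check that the reported values of $T$ are true as well. By Step 3 and (13), $z_k$ satisfies the linearization at $u_k$ of every constraint. For the constraints belonging to calls answered by $z_k$, it does so with equality. By (12), $z_k\in U(u)$.

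The constraint belonging to the call $(u,\alpha)$ equals a positive multiple of $\ell$ near $u$. Hence $\ell\le0$ on $U(u)$. These two facts characterize the projection, so $T(u,\alpha)=z_k$. On the problem just constructed, the method therefore makes exactly these calls and returns $\hat u$.

*Step 5. The class and the error.* The point $u_*$ is feasible, and $J(u_*)=g_1(u_*)=0$. By (18),
$$J+\Lambda g_1=\Lambda(f_A+3H\tau^2)\ge0 .$$
So $u_*$ and $\lambda^*=(\Lambda,0,\dots,0)$ form a saddle point. For small $t>0$, the point $u_*+te_0$ is a Slater point.

Since $L_0\le7800\Lambda H^2$ and $H\le6\eta(Q)$, the function $\mathcal L$ is strongly convex with modulus
$$\frac{2\Lambda H}Q\ge\frac{L_0}{3900HQ}\ge\mu .$$
Finally, $\hat u$ is orthogonal to $w$, so $\|\hat u-u_*\|^2\ge Qq^{2N}\ge e^{-N/Q}R^2$. ∎

## 5. THE OPTIMAL RATES

We write $a\asymp b$ when $a/b$ lies between two positive absolute constants.

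**Theorem 3.** Suppose that $\Lambda\ge1$ and $1/L_0\le\alpha_1\le\infty$, and consider deterministic methods with calls (5). Then:

1) for every $N\ge1$, the least error $F(\hat u)-J_*$ that $N$ calls can guarantee on $\mathcal P$ is
$$\asymp\frac{L_0R^2}{N\,(1+\ln\min\{\alpha_1L_0,N\})};$$

2) if $\kappa=L_0/\mu\ge10^6$ and $0<\varepsilon\le\frac12$, the least number of calls that guarantees $\|\hat u-u_*\|\le\varepsilon R$ on $\mathcal P_\mu$ is
$$\asymp\frac{\kappa\,\ln(1/\varepsilon)}{1+\ln\min\{\alpha_1L_0,\kappa\}}.$$

**Proof.** 1) The upper bound is Theorem 1. Theorem 2 with $Q=N$, together with (4), gives the lower bound $L_0R^2/(48000\,e\,N\eta(N))$.

2) Put $N_1=\lceil16C\kappa/\eta(\kappa)\rceil$. Since $\eta(\kappa)\le2\sqrt\kappa$, we have $N_1\ge\sqrt\kappa$, and so $\eta(N_1)\ge\eta(\kappa)/2$. By (8), $N_1$ calls give an error of at most $\mu R^2/8$. By (4), they halve the bound on the distance to $u_*$. Restarting from the output, $\lceil\log_2(1/\varepsilon)\rceil$ times in all, proves the upper bound.

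For the lower bound, take $Q=\lfloor\kappa/(24000\eta(\kappa))\rfloor$. As $\kappa\ge10^6$, we have $Q\ge1$ and $Q\ge\kappa/(48000\eta(\kappa))$. Since $\eta(Q)\le\eta(\kappa)$, the problem of Theorem 2 belongs to $\mathcal P_\mu$. By (15), the required accuracy forces $N\ge2Q\ln(1/\varepsilon)$. ∎

## 6. CONCLUSION

The hypotheses of [13] imply $\alpha_1L_0<1$, so the lower bounds with $B=1$ apply to the steps used there. In that range, no order in (3), no choice of coefficients and no deterministic integration scheme based on (5) improves the worst-case rate $L_0R^2/N$ of the averaged Euler scheme by more than a constant factor. Unrestricted steps improve it by a factor of order $\ln N$, and by no more.

With exact projections, $N$ steps of length $1/L_0$ give the error $2L_0R^2/(N+1)^2$ on the same class [3]. So linearization preserves convergence, as [13] proves, but it does not preserve the attainable speed. Some departure from (5), such as the change of subproblem in [11, 17], is necessary for deterministic acceleration on $\mathcal P$.

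These are worst-case statements. The hard problem depends on the method, its dimension and number of constraints grow linearly with $N$, and its Slater condition holds without a uniform margin. The lower bound does not cover randomized methods, a fixed number of constraints, or methods that read the individual constraint values, their gradients or the multipliers of the subproblem.

## REFERENCES

[1] Allibhoy, A., and Cortés, J., "Control barrier function based design of gradient flows for constrained nonlinear programming", arXiv:2204.01930.

[2] Antipin, A.S., "Linearization method", in: *Problems of Nonlinear Dynamic, Control and Optimization*, Sbornik trudov ISA RAN, 3, Moscow, 1994, 5-14 (in Russian).

[3] Beck, A., and Teboulle, M., "A fast iterative shrinkage-thresholding algorithm for linear inverse problems", *SIAM Journal on Imaging Sciences*, 2 (2009), 183-202.

[4] Bok, J., and Altschuler, J.M., "Accelerating proximal gradient descent via silver stepsizes", arXiv:2412.05497.

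[5] Frank, M., and Wolfe, P., "An algorithm for quadratic programming", *Naval Research Logistics Quarterly*, 3 (1956), 95-110.

[6] Goujaud, B., Taylor, A., and Dieuleveut, A., "Provable non-accelerations of the heavy-ball method", *Mathematical Programming*, 2025.

[7] Grimmer, B., "Provably faster gradient descent via long steps", *SIAM Journal on Optimization*, 34 (2024).

[8] Hai, P.V., and Vuong, P.T., "A third order dynamical system for generalized monotone equation", arXiv:2406.00705.

[9] Lemaréchal, C., Nemirovskii, A., and Nesterov, Yu., "New variants of bundle methods", *Mathematical Programming*, 69 (1995), 111-147.

[10] Ma, J., and Chen, Y., "A lower bound for stepsize-based acceleration of gradient descent", arXiv:2608.10418.

[11] Muehlebach, M., and Jordan, M.I., "Accelerated first-order optimization under nonlinear constraints", arXiv:2302.00316.

[12] Nedić, A., "The continuous projection-gradient method of the fourth order", *Yugoslav Journal of Operations Research*, 5 (1995), 27-38.

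[13] Nedić, A., Jaćimović, M., and Antipin, A.S., "The continuous linearization method of the fourth order", *Yugoslav Journal of Operations Research*, 7 (1997), 39-47.

[14] Nemirovsky, A.S., and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[15] Nesterov, Yu., *Lectures on Convex Optimization*, Springer, Cham, 2018.

[16] Pshenichnyj, B.N., *The Linearization Method for Constrained Optimization*, Springer, Berlin, 1994.

[17] Zhang, Z., and Lan, G., "Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization", arXiv:2210.05807.
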